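# Decoding of Randomly Perturbed Threshold Functions on the Integer Points of a Wide Polytope of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—An unknown hyperplane splits the $N$ integer points of an $n$-dimensional polytope into two categories, and the partition must be recovered by asking for the categories of individual points. In the worst case the number of questions is exponential in $n$. We show that a small random perturbation of the hyperplane removes this obstacle. Suppose that each side of the hyperplane holds at least a fraction $\varepsilon$ of the volume, and that the relative size of the perturbation times the lattice width of the polytope exceeds a fixed polynomial in $n$, $1/\varepsilon$ and $\log N$. Then $(1+\varepsilon)n\log_2N+(n/\varepsilon)^{O(1)}$ questions recover the partition exactly with probability at least $1-\varepsilon$, whatever the number of facets. In general, the term $n\log_2N$ is necessary, and so is the condition on the perturbation, up to a polynomial factor. The running time behaves differently. Already on a cube of polynomial side, a polynomial-time algorithm for the same inputs would approximate the shortest independent vectors of every lattice within a polynomial factor.

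## 1. INTRODUCTION

Suppose that the objects of a recognition problem have $n$ integer features, and that the feature vectors which occur are the integer points of a known polytope $P$. An unknown hyperplane splits the objects into two categories. We may ask for the category of an object, but not of any other point of the space. The task is to produce a hyperplane that classifies every object correctly, with few questions and little computation.

This problem was posed by Shevchenko and Zolotykh [1]. For a polytope given by $m$ inequalities with integer coefficients bounded by $\alpha$, and for fixed $n$, they solved it in polynomial time with $O(m^{\lfloor n/2\rfloor}\log^n\alpha)$ questions (all logarithms are binary). For the cube $\{0,\dots,k-1\}^n$ with fixed $n\ge3$, the results of [3–5] place the worst-case number of questions between $\Omega(\log^{n-2}k)$ and $O(\log^{n-1}k/\log\log k)$. When $n$ grows, no polynomial worst-case bound is possible [2].

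The positive results for growing $n$ known to us concern other tasks. On a cube, a threshold function is on average determined by few of its values [6, 7], but this does not tell us which points to ask about. Few questions suffice if points outside the domain may be examined [8], or if a small error under a continuous log-concave distribution is allowed [9]. Questions confined to the domain are treated in [10] when the normal vector belongs to a short known list.

We keep the model of [1], let the dimension vary, and allow a small random perturbation of the hyperplane, as in the smoothed analysis of Spielman and Teng [11]. Let $N$ be the number of objects, $\omega$ the lattice width of $P$, and $\sigma\le1$ the relative size of the perturbation, as defined in Section 2. We assume that each side of the hyperplane holds at least a fraction $\varepsilon$ of the volume of $P$, and that

$$\sigma\omega\ge (n/\varepsilon)^{C}\log^2N, \tag{1}$$

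where $C$ is an absolute constant, which we do not try to optimize. On a cube of side $k$, this asks that the hyperplane be moved by a number of lattice steps polynomial in $n$, $1/\varepsilon$ and $\log k$.

Under these assumptions, $(1+\varepsilon)n\log N+(n/\varepsilon)^{O(1)}$ questions give the exact answer with probability at least $1-\varepsilon$ (Theorem 1). Every algorithm needs $n\log(\sigma N)-O(n\log(n/\varepsilon))$ questions. If (1) is relaxed to $\sigma\omega\ge1/(32n^2)$, exponentially many may be needed (Theorem 3).

The running time of our algorithm is $(n/\varepsilon)^{O(n)}$ times a polynomial in $m$ and $\log\alpha$ whose degree does not depend on $n$. On a cube of sufficiently large polynomial side, time $2^{o(n)}$ would give a subexponential algorithm for worst-case lattice problems with polynomial approximation factors (Theorem 4). Thus, if those problems are hard, the two aims of [1], few questions and little computation, cannot both be met in growing dimension. For sufficiently wide polytopes we also give a polynomial-time algorithm whose number of errors is bounded independently of $P$ (Theorem 2).

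The main step is to show that the integer points near a perturbed hyperplane are well spread at every scale, down to a slab that holds only polynomially many of them. Several ideas come from elsewhere. The second moment estimate is of a kind familiar from metric Diophantine approximation and from Kaufman's work on projections [12]. The last stage of the algorithm samples among undecided objects, as in [13, 14]. The packing of a lattice problem into one linear form follows [15–17]. Earlier lattice-based hardness results for a single halfspace, such as [18], concern noisy labels, whereas our labels are noiseless.

## 2. DEFINITIONS AND NOTATION

Let $n\ge2$, and let $P\subset\mathbb R^n$ be a full-dimensional polytope given by $m$ inequalities with integer coefficients of absolute value at most $\alpha$. Put $M=P\cap\mathbb Z^n$ and $N=|M|$, and assume $N\ge2$. The *lattice width* of $P$ is

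$$\omega=\min_{a\in\mathbb Z^n\setminus\{0\}}\ \max_{x,x'\in P}a\cdot(x-x').$$

An affine function $h$ defines the *threshold function* $f_h\colon M\to\{0,1\}$, equal to 1 exactly where $h>0$. A *question* is a request to an oracle for $f_h(x)$ at a point $x\in M$. To *decode* $f_h$ is to output an affine function $F$ with $f_F=f_h$.

We write $\|h\|=\max_{x\in P}|h(x)|$, use $|\cdot|$ for Euclidean length, and denote the total variation distance between distributions by $d_{TV}$. Let $1/\varepsilon\ge10$ be an integer and $0<\sigma\le1$. A random affine function $h$ is *$(\varepsilon,\sigma)$-smooth* if

(a) $1/2\le\|h\|\le1$ with probability 1;

(b) with probability 1, each of the sets $\{h>0\}$ and $\{h<0\}$ contains at least a fraction $\varepsilon$ of the volume of $P$;

(c) $d_{TV}(h,h+u)\le\|u\|/\sigma$ for every fixed affine function $u$.

Condition (a) only fixes the scale. The basic example is $h_0+\xi$. Here $h_0$ is an arbitrary function of norm $3/4$ that satisfies (b) with $2\varepsilon$ in place of $\varepsilon$, the noise $\xi$ is uniform in the ball $\|\xi\|\le(n+1)\sigma$, and $\sigma\le\varepsilon/(16n^4)$. This is verified after Lemma 2. Mixtures of $(\varepsilon,\sigma)$-smooth distributions are again $(\varepsilon,\sigma)$-smooth.

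Our algorithms are given only $P$ and $\varepsilon$. Probabilities refer both to $h$ and to the random choices of the algorithm.

Put $T=n/\varepsilon$. Unless stated otherwise, constants implied by $O(\cdot)$ are absolute. They do not depend on the constant $C$ in (1), which is chosen last.

## 3. AUXILIARY RESULTS

Let $B$ be the unit ball and $R=4n^2$. The ellipsoid method [19, Section 4.6] finds in polynomial time a rational affine change of coordinates after which

$$B\subseteq P\subseteq RB.$$

We work in these coordinates unless stated otherwise. The set $\mathbb Z^n$ becomes a translate $\Lambda$ of a lattice $L$. Let $\mu$ be the covering radius of $L$.

Banaszczyk's theorem [20] states that the dual lattice has a nonzero vector of length at most $n/(2\mu)$. Hence

$$\mu\le nR/\omega. \tag{2}$$

In particular, for large $C$, condition (1) makes $\mu$ smaller than any prescribed $T^{-O(1)}$. We use this without further comment.

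**Lemma 1.** Let $\Lambda'$ be a translate of a full-rank lattice with determinant $\Delta$ and covering radius at most $\mu$, in a space of dimension at most $n$. If a convex body $K$ contains a ball of radius $2n\mu$, then $1/2\le|K\cap\Lambda'|\,\Delta/\operatorname{vol}K\le2$.

*Proof.* Put the origin at the center of the ball. The union of the Voronoi cells of the points of $K\cap\Lambda'$ contains $(1-\frac1{2n})K$ and lies in $(1+\frac1{2n})K$. Compare the volumes. ∎

Applying the lemma to $P$, and using (1), (2) and $\det L\le\mu^n\operatorname{vol}B$, we obtain

$$n^{-n}\le N\det L\le2(2R)^n,\qquad N\ge\tfrac12\mu^{-n}\ge\omega^{n/2}. \tag{3}$$

Put $\rho=1/(2T)$ and $P'=(1-\rho)P$. Then $P'+\rho B\subseteq P$ and $\operatorname{vol}P'\ge(1-\varepsilon/2)\operatorname{vol}P$.

**Lemma 2.** Every orthogonal projection of $P$ onto a hyperplane, and hence every hyperplane section of $P$, has $(n-1)$-dimensional volume at most $\frac n2\operatorname{vol}P$. If $h$ satisfies (b), then the section $P'\cap\{h=0\}$ has volume at least $\varepsilon\operatorname{vol}P/(4R)$.

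*Proof.* The Steiner symmetral of $P$ contains a double cone of total height 2 over the projection. This gives the first claim.

On each side of $\{h=0\}$, the body $P'$ has volume at least $\frac\varepsilon2\operatorname{vol}P$. By Brunn's theorem, the volumes of parallel sections form a unimodal function, so on one of the two sides no section is larger than the given one. The width of $P'$ is at most $2R$, and the second claim follows. ∎

**Remark.** In the basic example, (a) is clear. We have $|\nabla h_0|\ge3/(8R)$, and the noise changes signs only in the slab $|h_0|\le(n+1)\sigma$. By Lemma 2 this slab has relative volume at most $16n^4\sigma\le\varepsilon$, which gives (b). Let $K\subset\mathbb R^{n+1}$ be the ball from which $\xi$ is drawn. If $u\in tK$ with $t\le2$, then $K\cap(K+u)\supseteq u/2+(1-t/2)K$. So $d_{TV}(\xi,\xi+u)\le(n+1)t/2$, which gives (c).

We next pass from an arbitrary smooth distribution to a Gaussian one. Let $g$ be an affine function, independent of $h$, whose $n+1$ coefficients are independent standard normal variables. Let $|g|$ be the length of its coefficient vector. Put $\tau=\sigma T^{-c_0}$, with a sufficiently large absolute constant $c_0$. Since $\|g\|\le2R|g|$, condition (c) gives

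$$d_{TV}(h,h+\tau g)\le\varepsilon/8. \tag{4}$$

We therefore study $h_0+\tau g$ for a fixed function $h_0$ satisfying (a) and (b). Its gradient $a$ satisfies $1/(4R)\le|a|\le1$.

Take a vector of $L$ within distance $\mu$ of $2\mu a/|a|$, and let $v$ be the primitive lattice vector in the same direction. Its length $\ell$ is at most $3\mu$, and its angle with $a$ is at most $30^\circ$. Choose orthonormal coordinates $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$ with $v=(0,\ell)$, and put $\pi(y,z)=y$.

The set $Y=\pi\Lambda$ is a translate of the lattice $\pi L$, which has determinant $\det L/\ell$ and covering radius at most $\mu$. Over each point of $Y$ lies a column of points of $\Lambda$ with spacing $\ell$.

Write $h_0=b_0(z-\theta_0(y))$, where $\theta_0$ is affine, $1/(5R)\le b_0\le1$ and $|\nabla\theta_0|<0.6$. Let $g_n$ be the coefficient of $z$ in $g$. Then

$$h_0+\tau g=b\,(z-\theta(y)),\qquad b=b_0+\tau g_n,\qquad \theta(y)=\theta_0(y)-\frac\tau b\,g(y,\theta_0(y)).$$

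If $|g_n|\le T$, then $1/(10R)\le b\le2$. Conditionally on such a value of $g_n$, the coefficients of $\theta$ are independent normal variables with standard deviation at least $\tau/2$.

The event $|g|\le T$ fails with probability at most $(n+1)/T^2\le\varepsilon/8$. Since $|\theta_0(y)|\le3R$ for $|y|\le R$ and $c_0$ is large, this event implies

$$|\nabla\theta|\le1,\qquad |\theta(y)-\theta_0(y)|\le\rho/8\quad\text{for }|y|\le R. \tag{5}$$

A *test* is a triple $(K,I,\varphi)$ that does not depend on $g$. Here $K\subset\mathbb R^{n-1}$ is a convex body containing a ball of radius $\gamma$, where $2n\mu\le\gamma\le1$; $I$ is a half-open interval of length $s\ge1/N$; and $\varphi\colon K\to[-1,1]$. Let $\bar\varphi$ be the mean of $\varphi$ over $Y\cap K$. Put

$$Z=\sum_{(y,z)\in\Lambda,\ y\in K,\ z-\theta(y)\in I}\varphi(y),\qquad \nu=\frac s\ell\,|Y\cap K|.$$

Applying Lemma 1 to $K$ and to $P$ gives

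$$\frac14\le\frac{\nu\operatorname{vol}P}{sN\operatorname{vol}K}\le4. \tag{6}$$

**Lemma 3.** Suppose $\tau\ge6\mu$. For every test, conditionally on any value of $g_n$ with $|g_n|\le T$,

$$\mathbb E\Big(\frac Z\nu-\bar\varphi\Big)^2\le\frac2\nu+\frac{600\,\mu\log N}{\tau\gamma}.$$

*Proof.* For $y\in Y$, choose $(y,z_y)\in\Lambda$ and put $t_y=(z_y-\theta(y))/\ell \bmod 1$. The column over $y$ has $s/\ell+\psi(t_y)$ points with $z-\theta(y)\in I$. Here $\psi=\mathbf 1_J-\delta$, and $J$ is a fixed arc of $\mathbb R/\mathbb Z$ whose length $\delta$ is the fractional part of $s/\ell$. Thus

$$Z-\nu\bar\varphi=\sum_{y\in Y\cap K}\varphi(y)\psi(t_y).$$

A normal variable with standard deviation $w$, reduced modulo 1, has density within $1/w$ of 1. Indeed, a Riemann sum with unit step differs from the integral by at most the total variation of the integrand. The constant term of $\theta/\ell$ has standard deviation at least $\tau/(2\ell)\ge1$. At the cost of a factor 2 in the second moment, we may therefore take it to be uniform modulo 1.

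After this replacement, $\mathbb E\,\psi(t_y)\psi(t_{y'})=\mathbb E\,\Psi(t_y-t_{y'})$, where $\Psi(t)=|J\cap(J+t)|-\delta^2$. We have $|\Psi|\le\delta$, $\int\Psi=0$ and $\int|\Psi|\le2\delta^2$. The difference $t_y-t_{y'}$ is a normal variable with standard deviation at least $\tau|y-y'|/(2\ell)$, reduced modulo 1. Since $\delta\le s/\ell$, it follows that

$$|\mathbb E\,\psi(t_y)\psi(t_{y'})|\le\frac s\ell\min\Big\{1,\frac{4s}{\tau|y-y'|}\Big\}. \tag{7}$$

We claim that, for each $y\in Y$ and $t>0$, at most $|Y\cap K|\min\{1,12t/\gamma\}$ other points of $Y\cap K$ lie within distance $t$ of $y$. We may assume that $t\le\gamma/4$ and that $\pi L$ has a nonzero vector of length at most $t$. Some integer multiple $w$ of this vector has $2t<|w|\le3t$. The body $K$ contains a ball of radius $\gamma/2$ centered at a point $y_0\in Y$. The balls of radius $t$ centered at $y_0+jw$, for integers $0\le j\le\gamma/(12t)$, are disjoint and lie in $K$. Each holds as many points of $Y$ as the ball of radius $t$ about $y$. This proves the claim.

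Put $\beta=48s/(\tau\gamma)$, so that $\beta\ge1/N$. By the claim,

$$\sum_{y'\ne y}\min\Big\{1,\frac{4s}{\tau|y-y'|}\Big\}\le|Y\cap K|\int_0^1\min\{1,\beta/u\}\,du\le|Y\cap K|\,\beta(1+\ln N).$$

Summing (7) over all pairs and restoring the factor 2 gives

$$\mathbb E(Z-\nu\bar\varphi)^2\le2\nu+\nu^2\,\frac{96\,\ell\,(1+\ln N)}{\tau\gamma}.$$

It remains to use $\ell\le3\mu$ and $1+\ln N\le2\log N$. ∎

The next lemma contains all that we need to know about the integer points near the hyperplane. Let $H=\{h=0\}$, and let $d(x)=h(x)/|\nabla h|$ be the signed distance to $H$.

**Lemma 4.** There are absolute positive integers $c_1,c_2$ with the following property. Let $D=T^{c_1}$ and $0<\eta\le1$. Let $h$ be $(\varepsilon,\sigma)$-smooth, with $\sigma\omega\ge\eta^{-1}T^{c_2}\log^2N$. Then, with probability at least $1-\varepsilon/2$, all of the following hold.

(R1) For every $s\ge D/N$, at most $DsN$ points of $M$ satisfy $|d(x)|\le s$.

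(R2) For every $s$ with $D/N\le s\le1/D$, and every affine $F$ such that $|\nabla F|\le1$ and $|F|\ge Ds$ at some point of $H\cap P$, the functions $f_F$ and $f_h$ differ on at least $sN/D$ points.

(R3) For every $p\in\mathbb R^n$ there is $x\in\Lambda$ with $|x-p|\le\eta$ and $|d(x)-d(p)|\le(D/\eta)^n/N$.

We call $h$ *regular* when these properties hold.

*Proof.* By (4), it suffices to show that $h_0+\tau g$ is regular with probability at least $1-3\varepsilon/8$ for every fixed $h_0$ as above. In this proof, $h$ denotes $h_0+\tau g$.

*The tests.* Put $K_0=\pi(P'\cap\{h_0=0\})+\frac\rho8\,\pi B$. For $1\le j<n$, choose $w_j\in\pi L$ within distance $\mu$ of $\frac\rho{16}e_j$, where $e_j$ is the $j$th unit vector, and put $K_j=K_0+w_j$. These $n$ bodies lie in the ball $|y|\le R$. By Lemma 2, each has volume at least $\varepsilon\operatorname{vol}P/(5R)$.

Every point of $K_j$ is within $\rho/4$ of $\pi(P'\cap\{h_0=0\})$. Hence (5) and $P'+\rho B\subseteq P$ give

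$$y\in K_j,\quad|z-\theta(y)|\le\rho/8\quad\Longrightarrow\quad(y,z)\in P. \tag{8}$$

Let $D_0\ge1$ be chosen below. Call the numbers $2^iD_0/N\le1$, $i=0,1,\dots$, *scales*. There are at most $1+\log N$ of them. Put

$$\eta'=\frac\eta{4n},\qquad\gamma_1=\frac{\eta'}{4n},\qquad s_1=\frac{D_0(R/\gamma_1)^n}N.$$

We use three families of tests.

1. For every scale $s$, take $K=\pi P$, $I=(-s,s]$ and $\varphi=1$.
2. For every scale $s$, take all combinations of $K\in\{K_0,\dots,K_{n-1}\}$, $I\in\{(-s,0],(0,s]\}$ and $\varphi\in\{1,y_1/R,\dots,y_{n-1}/R\}$.
3. With $\varphi=1$, take the balls of radius $\gamma_1$ centered at $0,\eta'e_1,\dots,\eta'e_{n-1}$, each with $I=(0,s_1]$. Take also the first of these balls with $I=(4ns_1,(4n+1)s_1]$.

Put $D_1=130nR/\rho$ and $\zeta=1/(4nD_1)$. A test *passes* if $|Z/\nu-\bar\varphi|\le\zeta$. By (2), Lemma 3 applies to all the tests when $c_2$ is large. By Chebyshev's inequality, a test fails with probability at most $\zeta^{-2}$ times the bound of that lemma.

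By (6), we have $\nu\ge2^iD_0\varepsilon/(20R)$ at the $i$th scale, and $\nu\ge D_0/8$ in the third family. So the first terms of the bounds contribute $T^{O(1)}/D_0$ in total. Choose $D_0=T^{O(1)}$ to make this at most $\varepsilon/8$. The second terms contribute at most $T^{O(1)}\log^2N/(\eta\sigma\omega)$, which is at most $\varepsilon/8$ for large $c_2$.

Thus, with probability at least $1-3\varepsilon/8$, all tests pass and (5) holds. Assume that this happens. Then $|d(x)|\le|z-\theta(y)|\le2|d(x)|$. Let $D$ be a fixed power of $T$ exceeding $64n^3RD_0$ and $160RD_1/\varepsilon$.

*Property (R1).* This is trivial for $s\ge1/D$. Otherwise, take the scale $s'\in(2s,4s]$. The first family, (6) and Lemma 2 bound the number of points by $2\nu\le8ns'N\le DsN$.

*Property (R2).* Put $u(y)=F(y,\theta(y))$ and $W=\max_{|y|\le R}|u(y)|$. Then $W\ge Ds$.

Let $\bar y_j$ be the mean of $Y\cap K_j$, and put $W'=\max_j|u(\bar y_j)|$. Since $w_j\in\pi L$, we have $\bar y_j=\bar y_0+w_j$ exactly. Therefore $\frac\rho{16}|\partial_ju|\le2W'+\mu|\nabla u|$ for $1\le j<n$. This gives $|\nabla u|\le64\sqrt n\,W'/\rho$, and so

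$$W\le W'+2R|\nabla u|\le D_1W'.$$

Suppose that $u(\bar y_j)\ge W/D_1$ for some $j$. Take the scale $s'\in(s/2,s]$. Let $S$ be the set of points of $\Lambda$ with $y\in K_j$ and $z-\theta(y)\in(-s',0]$. By (8), $S\subseteq M$, and $f_h=0$ on $S$.

The function $u$ is a linear combination of the $n$ functions $\varphi$ of the second family, with coefficients of absolute value at most $W$. Since these tests pass,

$$|S|\le2\nu,\qquad\sum_{(y,z)\in S}u(y)\ge\nu\big(u(\bar y_j)-n\zeta W\big)\ge\frac{3\nu W}{4D_1}.$$

As $u\le W$ on $K_j$, at least $\nu/(4D_1)$ points of $S$ have $u(y)>W/(4D_1)\ge s$. At these points $F(y,z)\ge u(y)-s'>0$, so $f_F=1$. By (6), their number is at least $\varepsilon sN/(160RD_1)\ge sN/D$.

If instead $u(\bar y_j)\le-W/D_1$, the same argument applies with the interval $(0,s']$.

*Property (R3).* We have $4ns_1\le(D/\eta)^n/N$. If $4ns_1>\eta/2$, the point of $\Lambda$ nearest to $p$ will do, because $\mu\le\eta/2$.

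Otherwise, take points $x_0,\dots,x_n\in\Lambda$ supplied, in order, by the tests of the third family. Use the coordinates

$$\Big(\frac y{\eta'},\ \frac{z-\theta(y)}{4ns_1}\Big).$$

In them, $x_i-x_0$ differs from the $i$th unit vector by at most $1/(2n)$ in each entry. These $n$ vectors therefore form a basis of the space. Expand $p-x_0$ in this basis and round the coefficients to the nearest integers. We obtain $x\in\Lambda$ whose new coordinates each differ from those of $p$ by less than 1. Hence $|d(x)-d(p)|\le4ns_1$ and $|x-p|\le2\sqrt n\,\eta'+4ns_1\le\eta$. ∎

## 4. THE ALGORITHM

Let $h$ be $(\varepsilon,\sigma)$-smooth, assume (1), and write $f=f_h$. The algorithm $A$ first finds $n$ parallel segments in $P$ that cross $H$. It then locates the crossing points by bisection, asking about integer points that lie very close to the current hypothesis. This stops when at most $T^{O(n)}$ objects remain undecided. Those objects are settled by sampling.

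We describe and analyze the steps in turn, assuming that $h$ is regular for the value of $\eta$ chosen in Step 2. If a step cannot be carried out, or the stated bounds are exceeded, the algorithm stops with failure.

**Step 1.** Draw $T^2$ independent uniform points from $P'$. For each of them, ask for the value of $f$ at a nearest point of $\Lambda$. Keep a sample $p^+$ with answer 1 and a sample $p^-$ with answer 0.

The questions are permitted because $\mu\le\rho$. The probability that one side of $H$ receives no sample is at most $2e^{-\varepsilon T^2/2}\le\varepsilon/16$. Put $\gamma=1/(32T^3)$. By Lemma 2, some sample lies within $\gamma$ of $H$ with probability at most $2n\gamma T^2=\varepsilon/16$. Almost uniform sampling takes polynomial time [21], and we allow a further $\varepsilon/16$ for its inaccuracy. Since $\mu<\gamma$, outside these events we have $d(p^+)\ge\gamma$ and $d(p^-)\le-\gamma$.

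Number the coordinates so that the last entry of $p^+-p^-$ is the largest in absolute value. Define affine functions $t,\lambda_0,\dots,\lambda_{n-1}$ of $x$ by

$$x=p^-+t\,(p^+-p^-)+\frac\gamma2\sum_{i=1}^{n-1}\lambda_ie_i,\qquad\sum_{i=0}^{n-1}\lambda_i=1.$$

Let $S_i$ be the segment on which $\lambda_i=1$, the other $\lambda_j$ vanish, and $0\le t\le1$. It lies in $P'+\frac\gamma2B$, and $H$ crosses it at some $t=c_i^*\in(0,1)$.

For $c\in[0,1]^n$, put $F_c=t-\sum_ic_i\lambda_i$. Then $d=bF_{c^*}$, where now $b=d(p^+)-d(p^-)\in[2\gamma,2R]$. The last entry of $p^+-p^-$ has absolute value at least $2\gamma/\sqrt n$. Hence there is an integer $G=T^{O(1)}$, depending only on $T$, such that $G\ge\max\{2R,1/\gamma\}$ and

$$|\nabla F_c|\le G,\qquad\|F_c-F_{c'}\|\le G\|c-c'\|_\infty,\qquad|\nabla(F_c-F_{c'})|\le G\|c-c'\|_\infty. \tag{9}$$

In particular, $1/G\le b\le G$.

From now on the algorithm keeps a vector $c\in[0,1]^n$ and a number $r$ with

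$$\|c-c^*\|_\infty\le r. \tag{10}$$

Initially $r$ and all the $c_i$ equal $1/2$.

The next step uses a procedure that finds a closest lattice point up to a factor $\Gamma$. For now $\Gamma=1$. Put

$$\eta=\frac\varepsilon{24G\Gamma},\qquad r_1=\frac1\eta\Big(\frac{nD}\eta\Big)^n\det L.$$

By (3),

$$\frac{(D/\eta)^n}{\eta N}\le r_1\le\frac{(T\Gamma)^{O(n)}}N. \tag{11}$$

**Step 2.** While $r>r_1$, perform the following round. For each $i$, let $p_i$ be the point of $S_i$ with $t=c_i$. Find $x_i\in\Lambda$ that minimizes, up to the factor $\Gamma$,

$$\Big(\frac{|x-p_i|^2}{\eta^2}+\frac{F_c(x)^2}{(2G\eta r)^2}\Big)^{1/2}, \tag{12}$$

and ask for $f(x_i)$. When all $n$ answers are known, replace each $c_i$ by the midpoint of $[c_i-r,\,c_i+\varepsilon r/4]$ if $f(x_i)=1$, and by the midpoint of $[c_i-\varepsilon r/4,\,c_i+r]$ otherwise. Multiply $r$ by $(1+\varepsilon/4)/2$.

Since $F_c(p_i)=0$, expression (12) is a Euclidean norm of $x-p_i$. Minimizing it is a closest vector problem.

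By (R3) and (11), some $x\in\Lambda$ has $|x-p_i|\le\eta$ and $|d(x)-d(p_i)|\le\eta r$. Between $p_i$ and this $x$, each of the functions $F_{c^*}$ and $F_c-F_{c^*}$ changes by at most $G\eta r$. So the minimum of (12) is less than 2, and

$$|x_i-p_i|\le\frac\varepsilon{12G},\qquad|F_c(x_i)|\le\frac{\varepsilon r}6.$$

The first inequality shows that $x_i\in P$. Since $(F_{c^*}-F_c)(p_i)=c_i-c_i^*$, the two inequalities and (9) give

$$|F_{c^*}(x_i)-(c_i-c_i^*)|\le\varepsilon r/4.$$

The answer $f(x_i)$ reveals whether $F_{c^*}(x_i)>0$. Therefore $c_i^*$ lies in the selected interval, and (10) is preserved.

We have $r_1\ge1/N$ and $1-\log(1+\varepsilon/4)\ge1/(1+\varepsilon)$. So Step 2 makes at most $(1+\varepsilon)\log N$ rounds of $n$ questions each.

Now consider the set

$$U=\{x\in M:|F_c(x)|\le Gr\}.$$

Outside $U$, all functions $F_{c'}$ with $\|c'-c\|_\infty\le r$ have the same sign, so they agree with $f$ there. On $U$ we have $|d|\le2G^2r$, and (R1) gives

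$$|U|\le\max\{2DG^2rN,\ D^2\}. \tag{13}$$

At the end of Step 2, this is at most $(T\Gamma)^{O(n)}$.

Let $\kappa_0\ge8G^3D^3$ be an integer of size $T^{O(1)}$, specified below.

**Step 3.** List $U$. If $|U|\le\kappa_0$, ask about all its points, find $c'\in[0,1]^n$ with $\|c'-c\|_\infty\le r$ such that $F_{c'}$ agrees with the answers, and output $F_{c'}$.

Otherwise, ask about $\kappa_0$ independent uniform points of $U$, and find such a $c'$ for these answers. Replace $c$ by a dyadic approximation to $c'$ in $[0,1]^n$ with error at most $r/4$ in each entry, halve $r$, and repeat Step 3.

The vector $c'$ is found by linear programming, and the system is feasible because $c^*$ satisfies it. If (10) holds in the last round, the output is correct. To preserve (10), it is enough that $\|c'-c^*\|_\infty\le r/4$ in every earlier round.

In such a round, (13) implies $rN>4GD^2$ and $|U|\le2DG^2rN$. Thus $s=r/(4GD)$ lies in the range allowed in (R2).

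Consider any $c'\in[0,1]^n$ with $\|c'-c\|_\infty\le r$ and $\|c'-c^*\|_\infty>r/4$. At the point $H\cap S_i$, the function $F_{c'}$ equals $c_i^*-c_i'$. So (R2) applies to $F_{c'}/G$, and $F_{c'}$ misclassifies at least $rN/(4GD^2)$ objects. They all lie in $U$ and form at least a fraction $1/(8G^3D^3)$ of it.

There are at most $2|U|^n$ threshold functions on $U$. Hence the probability that some such $c'$ agrees with the sample is at most

$$2|U|^n\exp\big(-\kappa_0/(8G^3D^3)\big).$$

Here $|U|\le T^{O(n)}$, and by (11) there are $O(n\log T)$ rounds. A suitable $\kappa_0=T^{O(1)}$ therefore makes the total probability of error in Step 3 at most $\varepsilon/4$. The step asks $T^{O(1)}$ questions.

Since $\eta=T^{-O(1)}$, condition (1) with large $C$ implies the hypothesis of Lemma 4. The overall probability of failure is at most $\varepsilon/2+3\varepsilon/16+\varepsilon/4<\varepsilon$.

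It remains to bound the time. The quantity $\log N$ is polynomial in $n$ and $\log\alpha$. All numbers have polynomial length, because $c$ is rounded in Step 3. Kannan's algorithms [22] solve the closest vector problem and integer programming in $n^{O(n)}$ times polynomial time. The set $U$ is listed in lexicographic order with polynomially many integer programs per point. We have arrived at the main result.

**Theorem 1.** There is an absolute constant $C$ such that, for every polytope $P$ and every $(\varepsilon,\sigma)$-smooth $h$ satisfying (1), the algorithm $A$ decodes $f_h$ with probability at least $1-\varepsilon$. It asks at most

$$(1+\varepsilon)\,n\log N+(n/\varepsilon)^{O(1)}$$

questions and runs in time $(n/\varepsilon)^{O(n)}(m+\log\alpha)^{O(1)}$.

Suppose now that (1) holds with an additional factor $2^n$ on the right. Babai's polynomial-time algorithm [23] finds a closest lattice point up to the factor $\Gamma=2^n$. Use it in Steps 1 and 2, and output $F_c$ after Step 2. We still have $\Gamma\mu<\gamma$, and Lemma 4 applies to the smaller $\eta$, so the analysis is unchanged. All errors lie in $U$. From (11) and (13) we obtain the following.

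**Theorem 2.** Let $h$ be $(\varepsilon,\sigma)$-smooth, with $\sigma\omega\ge2^n(n/\varepsilon)^C\log^2N$. In time polynomial in $n$, $m$, $\log\alpha$ and $1/\varepsilon$, one can find a threshold function that, with probability at least $1-\varepsilon$, differs from $f_h$ on at most $(2^n/\varepsilon)^{O(n)}$ points.

## 5. LOWER BOUNDS ON THE NUMBER OF QUESTIONS

From now on, regularity refers to $\eta=1$.

Let $h$ be $(\varepsilon,\sigma)$-smooth and assume (1). Suppose that some algorithm decodes $f_h$ with probability at least $1/2$, using at most $\kappa$ questions. Put $\delta=2RD^2/(\rho N)$. We may assume $\delta\le1/2$, since otherwise $N\le T^{O(1)}$ and the bound to be proved is trivial.

By Lemma 4 and (4), we can fix $h_0$ and the random choices of the algorithm so that, with probability at least $1/4$, the function $h=h_0+\tau g$ satisfies (a) and (b), is regular, and is decoded correctly. The algorithm now has at most $2^\kappa$ possible outputs $F$. Normalize them so that $\|F\|=1$, replacing the zero function by $-1$. Then $|\nabla F|\le1$.

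On the event just described, (R2) with $s=D/N$ gives $|F|<D^2/N$ on $H\cap P$. This section contains an $(n-1)$-dimensional ball of radius $\rho$, because $H$ meets $P'$. Write $F=\lambda h+F_1$ with $\nabla F_1\perp\nabla h$. Then $\|F_1\|\le\delta$, so $|\lambda|\ge1/2$ and $\|h-F/\lambda\|\le2\delta$.

Thus the coefficient vector of $h$ lies within Euclidean distance $2\delta$ of the line $\mathbb RF$. For a fixed $F$, the Gaussian probability of this is at most $(2\delta/\tau)^n$. Hence $2^\kappa(2\delta/\tau)^n\ge1/4$, which gives the first part of the theorem below.

For the second part, take $P=[-k,k]^n$ in its original coordinates, so that $\omega=2k$. Choose $\chi\in\{-1,1\}^{n-1}$ uniformly and put

$$w_\chi(x)=\frac12-\sum_{i<n}\Big(1-\frac{\chi_ix_i}k\Big),\qquad h(x)=\frac3{4k}\Big(x_n+\frac{w_\chi(x)+\xi(x)}{8n}\Big),$$

where $\xi$ is uniform in the ball $\|\xi\|\le1/4$.

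The term added to $x_n$ has absolute value at most $1/4$ on $P$. So (a) and (b) hold with $\varepsilon=1/10$. By the remark after Lemma 2, (c) holds with $\sigma=3/(128kn(n+1))$, and then $\sigma\omega\ge1/(32n^2)$.

The function $f_h$ differs from the indicator of $\{x_n\ge1\}$ at the point $(k\chi,0)$. It can differ from this indicator only where $x_n=0$ and $\operatorname{sign}x_i=\chi_i$ for all $i<n$. In particular, $f_h$ determines $\chi$.

Fix the random choices of an algorithm and answer its $\kappa$ questions according to the indicator. For all but at most $\kappa$ values of $\chi$, these are the true answers. The resulting output is correct for at most one value of $\chi$. So the probability of success is at most $(\kappa+1)/2^{n-1}$. This proves both parts of the following statement.

**Theorem 3.** Consider algorithms that decode with probability at least $1/2$ and may depend on the distribution of $h$.

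(i) For every $P$ and every $(\varepsilon,\sigma)$-smooth $h$ satisfying (1), at least $n\log(\sigma N)-O(n\log(n/\varepsilon))$ questions are needed.

(ii) For every integer $k\ge1$, the cube $[-k,k]^n$ carries a $(1/10,\sigma)$-smooth $h$ with $\sigma\omega\ge1/(32n^2)$ for which at least $2^{n-2}-1$ questions are needed.

The basic example allows $\sigma=T^{-O(1)}$. For such $\sigma$, the lower bound in (i) is $n\log N-O(n\log T)$, so the leading term in Theorem 1 is optimal up to the factor $1+\varepsilon$.

## 6. A CONDITIONAL LOWER BOUND ON THE TIME

The *shortest independent vectors problem* (SIVP) asks for $n'$ linearly independent vectors of a given $n'$-dimensional lattice, with the longest of them as short as possible. The best known algorithms that approximate it within a polynomial factor take time $2^{\Omega(n')}$.

The *short integer solution problem* (SIS) asks, for a uniformly random matrix with $n'$ rows over $\mathbb Z/q\mathbb Z$, for a nonzero integer vector of length at most $\beta$ in its kernel modulo $q$.

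**Lemma 5** (Ajtai [24], Micciancio and Regev [25]; in this form [26, Theorem 4.1.2]). Let the number of columns and $\log q$ be polynomial in $n'$, and let $q/\beta$ exceed a sufficiently large polynomial in $n'$. There is a randomized polynomial-time reduction from approximating SIVP on arbitrary $n'$-dimensional lattices, within a factor $\beta\cdot\operatorname{poly}(n')$, to solving SIS with non-negligible probability.

Call a sequence of polytopes $P_n$ and random functions $h_n$, defined for all large $n$, an *explicit family* if the following hold.

- Each $h_n$ is $(1/10,\sigma_n)$-smooth and satisfies (1).
- In the original coordinates, $P_n\subseteq[-k,k]^n$, where $k=k(n)$ is bounded by a fixed power of $\omega$.
- $P_n$ and $k$ can be computed in time polynomial in $n$. The coefficient vector of $h_n$, truncated to $j$ binary places, can be sampled with negligible error in time polynomial in $n$ and $j$.

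For instance, take the cube $[-k,k]^n$ with $k$ a sufficiently large fixed power of $n$, and the basic example with $h_0=3x_n/(4k)$ and $\sigma=1/(160n^4)$. In this section, constants may depend on the family.

Fix an explicit family. Suppose that an algorithm outputs, with probability at least $3/4$, a function that differs from $f_h$ on at most $\sqrt N$ points. Put $\delta=3D^2/\sqrt N$.

**Lemma 6.** For large $n$, with probability at least $2/5$, the algorithm asks about a point $x$ with $|h(x)|\le\delta$.

*Proof.* Run the algorithm on $h$ and on $h+\delta$ with the same random choices. By (c), the second run fails with probability at most $1/4+\delta/\sigma$. By (3) and $\sigma\ge1/\omega$, we have $\delta/\sigma\le1/20$ for large $n$. By Lemma 4, with probability at least $2/5$, both runs succeed and $h$ is regular.

Apply (R2) to $F=h+\delta$ with $s=3D/\sqrt N$, which is in the allowed range by (3). The functions $f_h$ and $f_{h+\delta}$ differ on at least $3\sqrt N$ points, so the two outputs differ. Hence the runs receive different answers to some common question $x$, and $-\delta<h(x)\le0$. ∎

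We now use this point to solve SIS. In the original coordinates, write $h=\sum_{j=0}^na_jx_j$, where $x_0=1$. Let $Q$ be the least power of two with $Q\ge40(n+1)k^2$. Replace each $a_j$ by $(\lfloor Qa_j\rfloor+u_j)/Q$, where the $u_j$ are independent and uniform in $[0,1)$.

This changes the distribution of $h$ by at most $1/10$ in total variation. To see this, note first that the coefficient vector has a density $p$: by (c), its law is the limit in total variation of its Gaussian convolutions. Replacing $a_j$ averages $p$ over intervals of length $1/Q$ in the $j$th coordinate. This changes $p(a)$ by at most

$$Q\int_{-1/Q}^{1/Q}|p(a)-p(a+te_j)|\,dt.$$

By (c), one replacement therefore costs at most $2k/(Q\sigma)$. Averaging does not increase total variation distance, so all replacements together cost at most $2(n+1)k/(Q\sigma)$. This is at most $1/10$, because $1/\sigma\le\omega\le2k$.

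Put $\beta=3(n+1)k\sqrt{2n+1}$, and let $q$ be a power of two large enough for Lemma 5. Since $k\ge n$, each of $q$, $Q$ and $D$ can be taken to be $k^{O(1)}\le\omega^{O(1)}$, whereas $\sqrt N\ge\omega^{n/4}$. So there is a constant $0<c\le1$ such that, for large $n$ and $n'=\lfloor cn\rfloor$,

$$\delta\le\delta':=\frac{(n+1)k}{Q\,q^{n'}}.$$

Take an SIS matrix with $n'$ rows and $n+1+n'$ columns. With probability more than $1/4$, its last $n'$ columns form an invertible matrix modulo $q$. Multiplying by the inverse gives $(V\mid E)$, where $E$ is the identity and $V$ is uniform, with entries in $\{0,\dots,q-1\}$.

Use the $j$th column of $V$ as the first $n'$ digits of $u_j$ in base $q$. Sample the integers $\lfloor Qa_j\rfloor$ and compute

$$\tilde u_j=\sum_{i=1}^{n'}V_{ij}q^{-i},\qquad\tilde h(x)=\frac1Q\sum_{j=0}^n\big(\lfloor Qa_j\rfloor+\tilde u_j\big)x_j.$$

On $P$, the function $\tilde h$ differs from the modified $h$ by at most $\delta'$.

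Run the algorithm, answering according to the sign of $\tilde h$, until a question satisfies $|\tilde h(x)|\le2\delta'$. All earlier answers are correct for the modified $h$. By Lemma 6, such a question occurs with probability at least $2/5-1/10$.

For this vector $x=(1,x_1,\dots,x_n)$, the sum $\sum_j\tilde u_jx_j$ is within $2(n+1)kq^{-n'}$ of an integer. For $1\le i\le n'$, we have

$$q^{i-1}\tilde u_j\equiv(V_{ij}+\phi_{ij})/q\pmod 1,\qquad0\le\phi_{ij}<1.$$

So $(Vx)_i+\sum_j\phi_{ij}x_j$ is within $2(n+1)k$ of a multiple of $q$. Hence we can compute an integer vector $e$ with $Vx+e\equiv0\pmod q$ and all $|e_i|\le3(n+1)k$.

The vector $(x,e)$ is nonzero and has length at most $\beta$. Thus SIS is solved with probability bounded away from zero, and Lemma 5 yields our last result.

**Theorem 4.** Suppose that, on some explicit family, an algorithm with running time $t(n)$ outputs with probability at least $3/4$ a function that differs from $f_h$ on at most $\sqrt N$ points. Then, for some constant $c>0$, SIVP on every lattice of dimension $\lfloor cn\rfloor$ can be approximated within a factor $k^{O(1)}$ by a randomized algorithm. Its running time is $t(n)$ times a polynomial in the length of the input.

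On the cube of polynomial side described above, Theorem 1 gives exact decoding with polynomially many questions in time $2^{O(n\log n)}$. By Theorem 4, time $2^{o(n)}$ is impossible there, even with $\sqrt N$ errors allowed, unless SIVP can be approximated within a polynomial factor in subexponential time.

Theorems 2 and 4 also indicate what polynomial time can achieve on cubes of arbitrary side, for $\varepsilon=1/10$ and $\sigma=n^{-O(1)}$. The number of errors can be kept to $2^{O(n^2)}$ for every $k$, since either Theorem 2 applies or $N\le2^{O(n^2)}$. On the other hand, fix $0<\lambda<1$ and take $k=2^{\lceil n^{1-\lambda}\rceil}$. A polynomial-time algorithm making at most $2^{n^{2-\lambda}/2}$ errors would then approximate SIVP within a factor $2^{O(n^{1-\lambda})}$ in polynomial time, which no known method does.
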